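# Average Degree One Is the Statistical-Query Threshold for Learning Nearly Separable Linear Classes from Same-Class Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when randomly revealed same-class pairs can replace labels for an efficient learner. The classes are equally likely, there are at most $N$ of them in $[-1,1]^N$, and some linear classifier with polynomially bounded weights has small hinge loss on each class. With labels, this is a convex problem. Without labels, its worst-case statistical-query complexity changes sharply when the average revealed degree $d_+$ reaches one. For $d_+\ge1$ and a polynomially large instance pool, a polynomial-time algorithm matches the supervised hinge-loss guarantee. For every fixed $d_+<1$, no algorithm with polynomially many queries of inverse-polynomial tolerance guarantees even constant accuracy. This holds although queries may inspect entire connected components, the pool may be arbitrarily large, and the optimal hinge loss tends to zero. In contrast, polynomially many independent pairs suffice for exhaustive search. The hard problems have a growing number of classes and are not claimed to be exactly separable. The proof factors parity into two Boolean functions, each close in $L^1$ to a polynomial of arbitrarily small relative degree.

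## 1 Introduction

We consider the observation model of Anonymous (2027). A learner receives $n$ unlabeled instances and the class prior, and each same-class pair is disclosed independently with probability $\rho$. That work introduces the PRIME objective and proves that, under realizability, its population minimizers recover the classes for every $\rho>0$. It also reports high accuracy on ten-class benchmarks at an average revealed degree of $0.5$.

These results leave open whether the classes can be recovered efficiently. The basic test case is a representation on which a linear classifier already has small loss. Given labels, a support vector machine or logistic regression then succeeds. The question is how many relations must be revealed before an efficient learner can do as well without labels.

For balanced classes and statistical-query (SQ) algorithms, we show that the worst-case answer is average degree one, the percolation threshold of the reveal graph. At or above it, large connected components serve as labeled sets. Below it, there are problems with hinge loss $o(1)$ on which algorithms of any prescribed polynomial query complexity have accuracy $o(1)$. The lower bound is the main result. It does not depend on the training objective, the architecture, or the form of the output classifier. It uses a number of classes that grows with the dimension.

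Linear structure is difficult to hide. Linearly separated classes have different means, and same-class pairs expose the span of those means. Our construction therefore lets the learner see a weak signal, while the class scores also require a correction. A linear classifier can read this correction accurately. Polynomially many queries on small components detect only its conditional mean, which is chosen to be uninformative.

## 2 Related Work

**Pairwise and contrastive supervision.** Bao et al. (2018) and Hsu et al. (2019) train classifiers from similarity information. Conditionally independent pairs also underlie co-training (Blum & Mitchell, 1998), where two linearly separable classes can be learned in polynomial time (Balcan & Blum, 2010). For many classes, Saunshi et al. (2019) and HaoChen et al. (2021) analyze minimizers of contrastive losses. Saunshi et al. (2022) show that such analyses can fail when they ignore the function class. Our obstruction instead applies to all SQ algorithms. To our knowledge, it is the first superpolynomial SQ separation between labels and same-class groups for linear classifiers of small hinge loss.

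**Grouped observations.** Small groups identify a mixture when its components satisfy rank conditions (Anandkumar et al., 2012). Without such conditions, the necessary group size grows with the number of components (Rabani et al., 2014; Vandermeulen & Scott, 2019). Those are barriers to identification. In our setting, polynomially many pairs already determine an accurate classifier.

**Statistical-query lower bounds.** The model is due to Kearns (1998); see also Feldman et al. (2017). Linear classification is known to be hard under adversarial label noise, assuming hardness of refuting random XOR formulas (Daniely, 2016), and SQ-hard under some multi-class random noise (Diakonikolas et al., 2025). Our problems are easy for the standard supervised learner. We borrow the following ideas:

- moment matching (Diakonikolas et al., 2017);
- hiding mixture components in a design (Diakonikolas et al., 2023);
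- monomial features that approximate parities (Daniely, 2016);
- random addresses, as in pattern matrices (Sherstov, 2011).

**Approximation in $L^1$.** We use the duality between $L^1$ approximation and bounded test functions, as do Dachman-Soled et al. (2015). Low-degree polynomials in $L^p$ are studied by Eskenazis & Ivanisvili (2020). A related failure of $L^2$ behavior below exponent two is the recent counterexample to heat smoothing (arXiv:2612.36345). We prove the approximation result that we need directly.

## 3 Proposed Method

### 3.1 Problem Formulation and Observation Model

A *problem* consists of distributions $P_1,\dots,P_K$ on $[-1,1]^N$ with disjoint supports, where $2\le K\le N$. The class prior is uniform. The problem is **$(N,\eta)$-linear** if there are $w_1,\dots,w_K\in[-N,N]^N$ such that

$$\mathbb E_{x\sim P_k}\max_{l\ne k}\big(1-\langle w_k-w_l,x\rangle\big)_+\le\eta\qquad\text{for every }k. \tag{1}$$

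The classifier $\arg\max_k\langle w_k,x\rangle$ then has error at most $\eta$. Multiplying its weights by $2\ln N$ gives logistic loss at most $2\eta\ln N+1/N$. The error and accuracy of a learned classifier are measured under the best permutation of its outputs.

The *reveal graph* has $n$ independent instances as vertices. Each same-class pair is joined independently with probability $\rho$, and no other pair is joined. The expected degree is

$$d_+=(n-1)\rho/K.$$

### 3.2 Component Queries

Let $\mathcal C$ be the connected component of the first instance, called the root, with its edges and feature vectors. Let $\mathcal C'$ be an independent copy. A **component query** is a function $\phi(\mathcal C,\mathcal C')\in[-1,1]$. An oracle of tolerance $\tau$ answers it with any number within $\tau$ of $\mathbb E\phi$. Queries may be adaptive and need not be efficiently computable.

Up to normalization, this covers bounded averages over instances, revealed pairs, independent pairs, and groups obtained by transitive closure. It therefore includes moment methods, spectral methods, and descent on the PRIME objective with clipped gradients known to within the tolerance.

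### 3.3 Learning from Large Components

For $d_+\ge1$ we use the following procedure.

1. Project the features onto a random direction.
2. On large components, average the projection over many non-root vertices. The histogram of this average has one peak per class.
3. Label the root by the nearest peak.
4. Minimize the hinge loss of the labeled root by projected subgradient descent.

The parameters are given in Appendix B.1.

## 4 Theoretical Analysis

We state the threshold, compare it with unrestricted estimation, and then give the three ingredients of the lower bound. The hard problems are defined in Appendix A, and all proofs are in Appendix B.

### 4.1 The Reveal Threshold

**Theorem 1 (Recovery at and above degree one).** *Let $\eta\le1/2$, $\epsilon\in(0,1)$ and $d_+\ge1$, and let $n$ exceed a fixed polynomial in $N/\epsilon$. On every $(N,\eta)$-linear problem, the procedure of Section 3.3 returns a linear classifier of error at most $\eta+\epsilon$ with probability at least $0.9$. Its running time, number of queries and inverse tolerance are $\mathrm{poly}(N/\epsilon)$. The same guarantee is attainable from one observed reveal graph in time $\mathrm{poly}(n,N/\epsilon)$.*

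**Theorem 2 (Hardness below degree one).** *For every integer $A\ge1$ there is $c>0$ such that the following holds for all sufficiently large $N$. There is a distribution over $(N,N^{-c})$-linear problems, with a known number $K\ge N^c$ of classes, such that whenever*

$$d_+\le1-(\ln N)^{-1/5},$$

*some oracle of tolerance $N^{-A}$ forces every algorithm making at most $N^A$ component queries to output a classifier of accuracy at most $N^{-c}$, with probability at least $1-1/N$. There is no restriction on $n$.*

Thus no polynomial bounds the query complexity at any fixed $d_+<1$. The proof also applies to the latent-class model of contrastive learning. A *pattern* is a partition of $t$ instances into groups. Each group draws an independent uniform class, and its members are sampled independently from that class.

**Corollary 1 (Contrastive groups).** *The conclusion of Theorem 2 also holds when each query is the expectation of a $[-1,1]$-valued function under a pattern of the algorithm's choice with $t\le(\ln N)^{3/2}$.*

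### 4.2 Finite-Sample Recovery

**Proposition 1 (Pairs suffice statistically).** *On every $(N,\eta)$-linear problem, exhaustive search over linear classifiers attains error at most $5\eta+\epsilon$ from $\mathrm{poly}(N/\epsilon)$ independent same-class pairs, with probability at least $0.9$.*

The obstruction in Theorem 2 is therefore not a shortage of information in the pairs.

### 4.3 Factoring Parity

Norms and expectations on a Boolean cube refer to the uniform measure unless another law is named. Densities are relative to that measure. We write $\circ$ for the coordinatewise product and $[\![f]\!]=\max_S|\widehat f(S)|$ for the largest Fourier coefficient.

**Proposition 2 (Parity factorization).** *For all $\varepsilon,\delta>0$ there are $n_0$ and $f,f':\{\pm1\}^{n_0}\to\{\pm1\}$ such that $ff'$ is the parity of all $n_0$ variables, and each of $f,f'$ is within $\delta$ in $L^1$ of a polynomial of degree at most $\varepsilon n_0$.*

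Either bit can be read at low degree, but their product has full degree. Approximation in $L^1$ is enough to control a Lipschitz loss. This lets us store many bits so that a linear classifier can read each one, while queries detect only their individual means.

### 4.4 Scores with Undetectable Corrections

**Proposition 3 (Score decomposition).** *For every integer $\Lambda\ge1$ and $\beta\in(0,1)$ there is $c_0>0$ such that, for all large $m$, the following objects exist:*

- *integers $R=O(m)$ and $K=2^r\in[2^{c_0m},2^{\beta m}]$, and vectors $\zeta_1,\dots,\zeta_K\in\{\pm1\}^R$;*
- *on $\{\pm1\}^R$, a probability density $p$, a function $a(z)=1+\lambda\sum_iz_i$, a polynomial $u$, and functions $\psi_{kl}$ for $k,l\in[K]$.*

*Writing $p_k(z)=p(z\circ\zeta_k)$, and likewise $a_k$ and $u_k$, they satisfy:*

1. *For uniform $k$, any $\lfloor c_0m\rfloor$ coordinates of $\zeta_k$ are independent uniform signs.*
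2. *$\lambda^2R=O(1/m)$ and $\|p\|_2=1+O(1/m)$.*
3. *$u$ has at most $2^m$ monomials, $[\![u]\!]\le2^m$, and $|\psi_{kl}|\le2^{\beta m}$.*
4. *$[\![p-a]\!]\le2^{-\Lambda m}$ and $[\![p_k\psi_{kl}]\!]\le2^{-\Lambda m}$ for all $k,l$.*
5. *For every $k$,*
$$\mathbb E_{z\sim p_k}\Big[(1-u_k-\psi_{kk})_++\sum_{l\ne k}(u_l+\psi_{kl})_+\Big]\le2^{-c_0m}.$$

*The implied constants depend only on $\Lambda$ and $\beta$.*

By item 5, the corrected scores classify well. By item 4, a secret shift of $z$ hides the conditional means of the corrections.

### 4.5 Indistinguishability of Small Groups

Appendix A combines Propositions 2 and 3 into a problem indexed by a secret shift $\theta$ and a secret key $\kappa$, with $m=\Theta(\log N)$.

**Proposition 4 (Group indistinguishability).** *For that construction, with $N$ large, fix a pattern with $t\le2(\ln N)^{3/2}$ and a function $\phi\in[-1,1]$ of its instances. There is a number $\mathrm{ref}(\phi)$, not depending on the secrets, such that*

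$$\mathbb E_{\theta,\kappa}\big|\mathbb E[\phi\mid\theta,\kappa]-\mathrm{ref}(\phi)\big|\le2^{-(\Lambda-1)m}.$$

Subcritical components are this small except with negligible probability, which leads to Theorem 2.

## 5 Conclusion

For balanced linear classes of small hinge loss, efficient SQ learning from revealed same-class relations becomes possible in the worst case exactly at average degree one. Below that degree, changing the pairwise objective or the prior regularizer cannot restore the supervised guarantee within this model.

The lower bound does not cover a fixed number of classes or exact separability with a margin, so it is consistent with the experiments of Anonymous (2027). It also makes no claim about non-SQ methods such as Gaussian elimination.

## A Additional Construction Details

### A.1 Masks and Parameters

The following consequence of Proposition 2 is proved in Appendix B.5.

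**Lemma 1 (Masks).** *For every $\varepsilon\in(0,1)$ and integer $s_0\ge2$ there are $n_0$ and $\alpha\in(0,1/(2s_0)]$ with the following property. For all large multiples $m$ of $n_0$, there are $J=\lfloor2^{\alpha m}\rfloor$ functions $g_j:\{\pm1\}^m\to\{\pm1\}$ such that:*

1. *Each $g_j$ is within $2^{-\alpha m}$ in $L^1$ of a polynomial $\tilde g_j$ of degree at most $\varepsilon m$.*
2. *If $2\le|L|\le s_0$, every monomial of $g_L=\prod_{j\in L}g_j$ has degree at least $m/9$.*

Given $A$, set

$$\Lambda=12A+9,\qquad s_0=3(\Lambda+2),\qquad M=2^{18(\Lambda+2)+2},\qquad\varepsilon=1/\log_2M.$$

Take $n_0$ and $\alpha$ from Lemma 1, and apply Proposition 3 with $\beta=\alpha/10$. Let $m$ be the largest multiple of $n_0$ with $2^{5m}\le N$, so that $N\le2^{6m}$ for large $N$. Put $B=2^{3\beta m}$ and $Z=2^{\lceil5\beta m\rceil}$.

Define table sizes $M_j=2^m$ for $j\le J$ and $M_j=M$ for $J<j\le J+m$. The secrets are a uniform $\theta\in\{\pm1\}^R$ and independent uniform signs $\kappa(i_0,j,i)$, indexed by $i_0\in[2^m]$, $j\in[J+m]$ and $i\in[M_j]$.

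### A.2 Instance Construction

An instance of class $k$ is generated as follows.

1. Draw $z\sim p_k$.
2. For each $l\in[K]$, round $Z(1+\psi_{kl}(z)/B)/2$ to a neighboring integer $V_l\in\{0,\dots,Z\}$, randomly and without bias. Draw an independent uniform $U_l\in\{0,\dots,Z-1\}$.
3. List the $\log_2Z$ binary digits of each $U_l$ and the $1+\log_2Z$ digits of each $U_l+V_l$. Append a uniform $r$-bit string and its XOR with the binary name of $k$. Pad with uniform bits to length $J$, which is possible for large $m$. Convert $0,1$ to $-1,+1$, obtaining $b\in\{\pm1\}^J$.
4. Draw an independent uniform $\omega\in\{\pm1\}^m$, and form the hidden string
$$v=(b_1g_1(\omega),\dots,b_Jg_J(\omega),\omega).$$
5. Draw a uniform selector $i_0\in[2^m]$ and uniform addresses $i_j\in[M_j]$. The *record* consists of $\bar z=z\circ\theta$, the selector, the addresses, and the signs $\bar v_j=v_j\kappa(i_0,j,i_j)$.

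Both $U_l$ and $(U_l+V_l)\bmod Z$ are uniform. Hence, given $(k,z)$, every bit of $b$ has mean zero except the leading digits of the sums $U_l+V_l$. If the $l$-th such digit is at position $j(l)$, then

$$\mathbb E[b_{j(l)}\mid k,z]=\psi_{kl}(z)/B. \tag{2}$$

Also, $\mathrm{dec}_l(b)=B(2V_l/Z-1)$ is a linear form in $b$ whose coefficients have absolute sum at most $3B$. It is within $2B/Z$ of $\psi_{kl}(z)$.

### A.3 Features and the Linear Classifier

The first features are the coordinates of $\bar z$ and the monomials of $u$ evaluated at $\bar z$.

Next, consider each set $S$ made of one position in $[J]$ and at most $\varepsilon m$ of the last $m$ positions. For each possible value of $(i_0,(i_j)_{j\in S})$, include a feature equal to $\prod_{j\in S}\bar v_j$ when the record has that value, and to zero otherwise.

There are at most $R+2^m+J\,2^m\,2^{2m}M^{\varepsilon m}\le2^{5m}$ features, which we pad with zeros to dimension $N$. They determine the record. The record and key determine $b$, and hence $k$, so the classes have disjoint supports.

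Let $\tilde b_j=v_j\tilde g_j(\omega)$. For fixed secrets, the score

$$u_l(\bar z\circ\theta)+\mathrm{dec}_l(\tilde b)$$

is linear in the features, with weights of magnitude at most $\max(2^m,2B)\le N$. Since $\mathbb E|\tilde b_j-b_j|\le2^{-\alpha m}$, on class $k$ we have

$$\sum_l\mathbb E\big|\mathrm{dec}_l(\tilde b)-\psi_{kl}(z)\big|\le K\big(3B\,2^{-\alpha m}+2B/Z\big)\le5\cdot2^{-\beta m}.$$

By item 5 of Proposition 3, every choice of secrets therefore satisfies (1) with

$$\eta=2^{-c_0m}+5\cdot2^{-\beta m}. \tag{3}$$

## B Proofs and Auxiliary Derivations

### B.1 Proof of Theorem 1

*Proof.* **Large components.** Their probability increases with $\rho$, so for this step take $d_+=1$. Counting trees on $s$ vertices gives, for $n\ge10Ks^2$,

$$\Pr(|\mathcal C|\ge s)\ge\binom{n-1}{s-1}\frac{s^{s-2}}{(n-1)^{s-1}}(1-\rho)^{s^2}\Big(1-\frac s{n-1}\Big)^{n-1}=\Omega(s^{-3/2}).$$

Expectations conditional on $|\mathcal C|\ge s$ can therefore be estimated with a $\mathrm{poly}(s)$ loss in tolerance. Given the graph of $\mathcal C$, its class is uniform and its instances are independent draws from that class.

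**Separated means.** Let $\mu_k$ be the mean of $P_k$. Jensen's inequality and (1) give $\langle w_k-w_l,\mu_k-\mu_l\rangle\ge1$, so $\|\mu_k-\mu_l\|_2\ge1/(2N^{3/2})$.

Let $G$ be a standard Gaussian vector. With probability at least $0.9$, we have $\|G\|_2\le5\sqrt N$ and $|\langle G,\mu_k-\mu_l\rangle|\ge\|\mu_k-\mu_l\|_2/(10K^2)$ for all $k\neq l$. The projection $\langle G,x\rangle/(5N)$ then lies in $[-1,1]$, and its class means are at least $\Delta=1/(100N^5)$ apart.

**Labels.** Condition on $|\mathcal C|\ge s$, and average the projection over the $s-1$ non-root vertices of smallest index. For a suitable $s=\mathrm{poly}(N/\epsilon)$, Hoeffding's inequality puts this average within $\Delta/10$ of its class mean, except with probability $\epsilon/(100N^3)$.

Estimate its histogram on cells of length $\Delta/10$ to accuracy $1/(24K)$. Keep the cells with estimate at least $1/(6K)$. Every class contributes a kept cell, and every kept midpoint is within $3\Delta/20$ of a class mean. A maximal $\Delta/2$-separated set of kept midpoints thus has exactly one member per class. The nearest member labels the root correctly, up to a fixed permutation, except with probability $\epsilon/(100N^3)$.

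**Optimization.** We can now estimate each coordinate of a subgradient of the supervised hinge loss to within $\epsilon/(4N^3)$. The weight box has $\ell_1$ diameter at most $2N^3$, so these errors add at most $\epsilon/2$ to the usual bound for projected subgradient descent. After polynomially many steps, the average iterate has hinge loss, and hence error, at most $\eta+\epsilon$.

**One observed graph.** Take $s=\mathrm{poly}(N/\epsilon)\log n$. With high probability all class sizes are $n/K\pm n^{2/3}$. Condition on them, and let $X$ count the $s$-vertex tree components of one class when $d_+=1$. Tree counting gives

$$\mathbb EX=\Omega(ns^{-5/2}/K),\qquad\mathbb E[X(X-1)]\le(1-\rho)^{-s^2}(\mathbb EX)^2.$$

By Chebyshev's inequality, $\Pr(X=0)=O(Ks^{5/2}/n)$. So for any $d_+\ge1$, with high probability every class has a component of size at least $s$.

Given the graph and labels, the instances are independent. By Hoeffding's inequality, a net of the weight box, and a union bound, the first $s$ instances of every such component estimate $\mu_k$ to within $1/(10N^{3/2})$. They also estimate the class hinge loss uniformly to within $\epsilon/4$. Group the components by their means, keep one per class, and minimize the empirical hinge loss. □

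### B.2 Proof of Proposition 1

*Proof.* Put $\delta=\epsilon/6$. For linear classifiers $h$ and sets $S\subseteq[K]$, the events $\{h(x)\ne h(x')\}$ and $\{h(x)\in S\}$ are determined by $S$ and $O(K^2)$ halfspaces. They form a class of VC dimension $\mathrm{poly}(N)$, so $\mathrm{poly}(N/\epsilon)$ pairs estimate all their probabilities to within $\delta$.

Search for an $h$ with empirical pair disagreement at most $2\eta+\delta$ and empirical output distribution within $\eta+\delta$ of uniform in total variation. The classifier in (1) qualifies.

Let $\sigma(k)$ be the most likely output of $h$ on class $k$. The collision probability of a distribution is at most its largest mass, so $h(x)$ differs from $\sigma$ of the true class with probability at most $2\eta+2\delta$. Outputs outside the range of $\sigma$ have at most this total probability. They therefore make up at most a $3\eta+4\delta$ fraction of $[K]$. Changing $\sigma$ on that fraction of classes makes it a permutation, with error at most $5\eta+6\delta$. □

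### B.3 Auxiliary Inequalities

We use three classical facts.

* **Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $q$ of degree $D$ on the cube satisfies $\|q\|_\gamma\le(\gamma-1)^{D/2}\|q\|_2$ for $\gamma\ge2$.
* **Chebyshev's growth bound.** If a univariate polynomial $Q$ of degree $D$ is bounded by $1$ on $[0,1]$, then $|Q(-x)|\le T_D(1+2x)\le e^{2D\sqrt x}$ for $x\ge0$.
* **Bernstein's growth bound.** If $Q$ is instead bounded by $1$ on $[-1,1]$, then $|Q(x)|\le(|x|+\sqrt{1+|x|^2})^D\le e^{D|x|}$ for complex $x$. By Cauchy's estimate, its $j$-th coefficient is at most $(eD/j)^j$ in magnitude.

**Lemma 2 (Random shifts).** *If $|\phi|\le1$ and $z_1,\dots,z_t,\theta$ are independent and uniform on a cube, then*

$$\mathbb E_\theta\Big|\mathbb E_z\,\phi(z_1,\dots,z_t)\prod_if_i(z_i\circ\theta)\Big|\le[\![f_1]\!]\prod_{i\ge2}\|f_i\|_2.$$

*Proof.* As a function of $\theta$, the inner expectation has Fourier coefficient

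$$\sum_{S_1\triangle\cdots\triangle S_t=S}\widehat\phi(S_1,\dots,S_t)\prod_i\widehat f_i(S_i)$$

at $S$. In this sum, $S_2,\dots,S_t$ determine $S_1$. By Cauchy–Schwarz, its square is at most

$$[\![f_1]\!]^2\prod_{i\ge2}\|f_i\|_2^2\sum_{S_1\triangle\cdots\triangle S_t=S}\widehat\phi(S_1,\dots,S_t)^2.$$

Sum over $S$ and apply Parseval's identity. □

### B.4 Proof of Proposition 2

**Lemma 3 (Two approximations).** *Fix $w\ge2$ and put $p=2^{-w}$. On $s$ blocks of $w$ signs, let $F=(-1)^{\#\{\text{all-one blocks}\}}$. As $s\to\infty$, $F$ is within $o(1)$ in $L^1$ of:*

1. *a polynomial $F_{\rm low}$ of degree at most $4wps$;*
2. *a polynomial $F_{\rm high}$ all of whose monomials have degree greater than $\sqrt p\,s/2$.*

*Proof.* Under the distribution $\widehat F(S)^2$, the size $|S|$ is a sum of $s$ independent, identically distributed variables. Their mean is the total influence of one block, namely $2wp$. By the law of large numbers, Fourier truncation gives $F_{\rm low}$.

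For the second claim, duality reduces the task to showing $\mathbb E[Fq]=o(1)$ uniformly over $|q|\le1$ of degree at most $\sqrt p\,s/2$. Let $Q(x)$ be the mean of $q$ when each block is independently all-one with probability $x$, and otherwise uniform on the remaining strings. Then $Q$ is a polynomial of degree at most $\sqrt p\,s/2$, bounded by $1$ on $[0,1]$.

Multiplication by $F$ changes the mass of the all-one string in each block from $p$ to $-p$. Chebyshev's growth bound therefore gives

$$|\mathbb E[Fq]|=(1-2p)^s\Big|Q\Big(\frac{-p}{1-2p}\Big)\Big|\le\exp(-2ps+\sqrt2\,ps)\to0.\qquad\square$$

*Proof of Proposition 2.* Call $d$ *attainable* if, for every $\delta>0$, there is a pair as in the proposition with both means zero and degree bound $dn_0$. The two coordinates of $\{\pm1\}^2$ show that $1/2$ is attainable.

Suppose $d\le1/2$ is attainable. Evaluate such a pair on $ws+1$ disjoint sets of variables, obtaining $(X_i,X_i')$ for $0\le i\le ws$. Since $f$, $f'$ and $ff'$ have mean zero, all these signs are independent and uniform. With $F$ reading the indices $1,\dots,ws$, set

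$$f_{\rm new}=F(X)F(X')\prod_{i=0}^{ws}X_i,\qquad f'_{\rm new}=F(X)F(X')\prod_{i=0}^{ws}X_i'.$$

Their product is the full parity. Index $0$ makes both means zero.

Since $X$ and $X'$ are independent, $f_{\rm new}$ is within $o(1)$ in $L^1$ of $F_{\rm high}(X)F_{\rm low}(X')\prod_iX_i$ as $s\to\infty$. This error does not depend on the inner pair. Each monomial of the approximation has the form

$$\prod_{i\notin S}X_i\prod_{i\in S'}X_i',\qquad|S|>\sqrt p\,s/2,\quad|S'|\le4wps.$$

In each monomial, replace a product $X_iX_i'$ by the exact parity of degree $n_0$. Replace a lone $X_i$ or $X_i'$ by its approximant of degree at most $dn_0$. Different indices use disjoint variables, so for fixed $s$ the added $L^1$ error tends to zero with the inner error. The resulting degree is at most

$$n_0\big(d(ws+1-\sqrt p\,s/2)+4wps\big).$$

The same argument applies to $f'_{\rm new}$. Choose $s$ first and the inner error second, and divide the degree by $n_0(ws+1)$. It follows that

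$$d-\frac{d\sqrt p/2-4wp}{2w}$$

is attainable whenever the numerator is positive.

Suppose the infimum $d_*$ of attainable values were positive. Fix $w$ with $d_*\sqrt p/2>4wp$, and let $d$ decrease to $d_*$. This gives an attainable value below $d_*$, a contradiction. □

### B.5 Proof of Lemma 1

*Proof.* Take $f,f'$ from Proposition 2 with relative degree $\varepsilon/2$ and error $\delta=8^{-2/\varepsilon}$. Split the $m$ variables into $m'=m/n_0$ blocks. Let $g_j$ be a product of one factor per block, each chosen independently and uniformly from $\{1,f,f'\}$.

Write each factor as its approximant plus an error term, and expand the product. Let $\tilde g_j$ keep the terms with at most $\varepsilon m'/2$ error factors. Each error factor has degree at most $n_0$, so $\deg\tilde g_j\le\varepsilon m$. Each approximant has $L^1$ norm at most $2$. By independence of the blocks,

$$\|g_j-\tilde g_j\|_1\le4^{m'}\delta^{\varepsilon m'/2}=2^{-m'}.$$

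For $|L|\ge2$, a block of $g_L$ is the full parity when $f$ and $f'$ were each chosen an odd number of times. This has probability

$$\tfrac14\big(1-2\cdot3^{-|L|}+(-3)^{-|L|}\big)\ge\tfrac29.$$

By Hoeffding's inequality, fewer than $m'/9$ blocks are full parities with probability at most $e^{-2m'/81}$. For small enough $\alpha\le1/n_0$, a union bound over at most $J^{s_0}$ sets gives a choice satisfying both claims. □

### B.6 Proof of Proposition 3

*Proof.* Let $\Theta$ be a large integer depending only on $\Lambda$ and $\beta$, and let $m$ be large in terms of $\Theta$. Set

$$r=\Big\lfloor\frac m{2\log_2\Theta}\Big\rfloor,\quad D=15(\Lambda+1)r,\quad R=\Theta D,\quad\lambda=\frac1{16\sqrt{RD}},\quad\tau_*=\frac1{\lambda R}=\frac{16}{\sqrt\Theta}.$$

Then $\Theta^{2r}\le2^m\le\Theta^{3r}$ and $K=2^r\le2^{\beta m}$. Also $\lambda^2R=1/(256D)$ and $\|a\|_\infty\le\sum_S|\widehat a(S)|\le\Theta$. Under any product distribution, Hoeffding's inequality gives

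$$\Pr(|a-\mathbb Ea|\ge1/4)\le2e^{-8D}. \tag{4}$$

**Step 1: the vectors.** Take a uniformly random $r\times R$ matrix over $\mathbb F_2$. Some nonzero combination of rows has weight below $3R/8$ with probability at most $2^re^{-R/32}$. Some nonempty set of at most $t_0$ columns sums to zero with probability at most $2^{-r}(eR/t_0)^{t_0}$. Both tend to zero when $t_0$ is a small constant multiple of $r$.

Fix a matrix avoiding both events, and let the $\zeta_k$ be its row span written as signs. Then item 1 holds, and $\langle\zeta_k,\zeta_l\rangle\le R/4$ for $k\ne l$.

**Step 2: the density.** Put $a_{\rm out}=(a-1)\mathbb I[|a-1|>1/4]$. By (4), $\|a_{\rm out}\|_2\le e^{-3D}$.

Let $\mathcal V$ be the span of the monomials of degree at most $D$ or at least $R-D$. Each $q\in\mathcal V$ is an orthogonal sum $q_1+q_2\prod_iz_i$ with $\deg q_1,\deg q_2\le D$. Hypercontractivity gives $\|q\|_4\le\sqrt2\,3^{D/2}\|q\|_2$, and Hölder's inequality then gives $\|q\|_2\le2\cdot3^D\|q\|_1$. Thus $|\mathbb E[a_{\rm out}q]|\le e^{-D}\|q\|_1$ on $\mathcal V$.

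By the Hahn–Banach theorem, there is $h$ with $|h|\le e^{-D}$ and $h-a_{\rm out}\perp\mathcal V$. Averaging over coordinate permutations makes $h$ symmetric. Set $p=a-a_{\rm out}+h$.

Then $\mathbb Ep=1$, $1/2\le p\le3/2$ and $\|p-a\|_2\le2e^{-D}$, which proves item 2. The function $p-a$ is symmetric and supported on degrees between $D$ and $R-D$. Hence

$$[\![p-a]\!]\le\binom RD^{-1/2}\le\Theta^{-D/2}. \tag{5}$$

**Step 3: extrapolation.** Let $\pi_\tau(z)=\prod_i(1+\tau z_i)$. For a signed measure $\mu$ with total variation $\|\mu\|$, put $G_\mu=\int\pi_\tau\,d\mu$. Thus $\widehat G_\mu(S)=\int\tau^{|S|}d\mu$. Write $G_\mu^{\le r}$ for its truncation to degree $r$.

Let $I=[-3\tau_*,-2\tau_*]$. By Bernstein's growth bound, a polynomial $Q$ of degree at most $r$ that is bounded by $1$ on $I$ is bounded by $15^r$ on the disk $|\tau|\le\tau_*$. Since $\lambda\le\tau_*$, we get

$$|Q(0)+\lambda Q'(0)|\le2\cdot15^r\le e^{3r}.$$

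Hahn–Banach represents this functional by a signed measure $\sigma$ on $I$. It satisfies $\|\sigma\|\le e^{3r}$ and $G_\sigma^{\le r}=a$. Define

$$\nu=2|\sigma|,\qquad u=-G_\nu^{\le r}.$$

The polynomial $u$ has at most $(eR/r)^r\le\Theta^{2r}$ monomials, with coefficients at most $2e^{3r}$. This gives the claims about $u$ in item 3.

Next let $\tau_0=3e^9(D/r)\tau_*$, which is at most $\Theta^{-1/3}$ for large $\Theta$. Fix $\mu\in\{\sigma,\nu\}$. If $Q=\sum_{j\le D}Q_j\tau^j$ is bounded by $1$ on $[-\tau_0,\tau_0]$, then

$$\Big|\sum_{r<j\le D}Q_j\int\tau^jd\mu\Big|\le2e^{3r}\sum_{j>r}\Big(\frac{3eD\tau_*}{j\tau_0}\Big)^j\le e^{-5r}.$$

Hahn–Banach therefore gives a signed measure $\xi_\mu$ on $[-\tau_0,\tau_0]$ with $\|\xi_\mu\|\le e^{-5r}$. Its moments vanish through order $r$ and equal those of $\mu$ from order $r+1$ to $D$. Set

$$\Gamma=-G_\nu+G_{\xi_\nu},\qquad H=G_\sigma-G_{\xi_\sigma}.$$

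Both $\Gamma-u$ and $H-a$ have no monomials of degree at most $D$. Consequently

$$[\![\Gamma-u]\!],\ [\![H-a]\!]\le3e^{3r}\tau_0^D\le\Theta^{-D/4}. \tag{6}$$

**Step 4: the scores.** As before, a subscript $k$ denotes translation by $\zeta_k$. Define

$$s_{kl}=\frac{a_k\Gamma_l}{p_k}\ \ (l\ne k),\qquad s_{kk}=1+\frac{a_k\Gamma_k-H_k}{p_k},\qquad\Psi_{kl}=s_{kl}-u_l.$$

Then

$$p_k\Psi_{kl}=a_k(\Gamma_l-u_l)+(a_k-p_k)u_l+\mathbb I[k=l](p_k-H_k).$$

Use (5), (6) and $[\![fg]\!]\le[\![f]\!]\sum_S|\widehat g(S)|$, noting that $\sum_S|\widehat u(S)|\le\Theta^{3r}$. This gives

$$[\![p_k\Psi_{kl}]\!]\le(\Theta+3)\Theta^{-D/4}\le\Theta^{-D/5}\le2^{-(\Lambda+1)m}. \tag{7}$$

Let $l\ne k$ and $\tau\in I$. Under the density $\pi_\tau(z\circ\zeta_l)$, the mean of $a_k$ is $1+\lambda\tau\langle\zeta_k,\zeta_l\rangle\ge1/4$. By (4), $a_k$ is negative with probability at most $2e^{-8D}$. Since $\nu\ge0$,

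$$\mathbb E[p_k(s_{kl})_+]=\mathbb E(a_k\Gamma_l)_+\le\Theta\big(4e^{3r-8D}+e^{-5r}\big)\le e^{-4r}. \tag{8}$$

For the true class, use the pointwise bound

$$H-a\Gamma\le(1+2a)G_{|\sigma|}+|G_{\xi_\sigma}|+\Theta|G_{\xi_\nu}|.$$

Under $\pi_\tau$ with $\tau\in I$, the mean of $a$ is at most $-1$. So $1+2a$ is positive with probability at most $2e^{-8D}$, and

$$\mathbb E[p_k(1-s_{kk})_+]=\mathbb E(H-a\Gamma)_+\le e^{-4r}. \tag{9}$$

**Step 5: truncation.** Let $\gamma=1+(\Lambda+3)/\beta$. We have $\|\pi_\tau\|_\gamma\le e^{\gamma R\tau^2/2}$, and $R\tau_0^2/r$ depends only on $\Lambda$. Hypercontractivity gives $\|u\|_\gamma\le(\gamma-1)^{r/2}\|G_\nu\|_2$.

Since $p\ge1/2$ and $\|a\|_\infty\le\Theta\le e^r$, it follows that $\mathbb E|\Psi_{kl}|^\gamma\le e^{Cr}$. Here $C$ depends on $\Lambda$ and $\beta$ but not on $\Theta$. Taking $\Theta^2\ge e^C$ makes this moment at most $2^m$.

Set $\psi_{kl}=\Psi_{kl}\,\mathbb I[|\Psi_{kl}|\le2^{\beta m}]$. Then

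$$\mathbb E\big[p_k|\Psi_{kl}-\psi_{kl}|\big]\le2\cdot2^m\,2^{-\beta m(\gamma-1)}\le2^{-(\Lambda+1)m}.$$

Together with (5) and (7), this proves item 4. By (8) and (9), the expression in item 5 is at most $K(e^{-4r}+2^{-(\Lambda+1)m})\le2^{-r}$. A sufficiently small $c_0$ completes the proof. □

### B.7 Proof of Proposition 4

*Proof.* Regard $\phi$ as a function of the $t=O(m^{3/2})$ records. Define

$$\mathrm{ref}(\phi)=\mathbb E\Big[\phi\prod_{i=1}^ta(\bar z_i\circ\theta_{[i]})\Big]. \tag{10}$$

Here the records are independent and uniform, and each group $[i]$ of the pattern has its own independent uniform shift $\theta_{[i]}$. We pass from the true expectation to (10) in three steps.

**Step 1: only the means of the bits matter.** Given $(k,z)$, the hidden string has density $\mathbb E_b\prod_{j\le J}(1+b_jv_jg_j(\omega))$. By (2), this is the sum of the *linearized density*

$$1+\frac1B\sum_l\psi_{kl}(z)\,v_{j(l)}\,g_{j(l)}(\omega) \tag{11}$$

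and the remainder

$$\Delta(v)=\sum_{L\subseteq[J],\ |L|\ge2}\mathbb E\Big[\prod_{j\in L}b_j\,\Big|\,k,z\Big]\,g_L(\omega)\prod_{j\in L}v_j.$$

Expression (11) has mean one and lies within $2^{-\beta m}$ of one, so it is a probability density.

Replace the true density by (11), one instance at a time. For one replacement, condition on $\theta$, on all classes, vectors $z$ and selectors, and on the addresses and hidden strings of the other instances. All these variables are independent of $\kappa$.

More than $s_0$ other instances share the current selector $i_0$ with probability at most $(t2^{-m})^{s_0}$. On that event we bound the change by $2$.

Otherwise, condition also on the key entries used by the other instances. Their records are now fixed, and at most $s_0$ entries of each table $\kappa(i_0,j,\cdot)$ are exposed. Let $\phi_{\mathbf i}$ be the query as a function of the current $\bar v$, at addresses $\mathbf i$. The change in expectation is

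$$\sum_S\widehat\Delta(S)\;\mathbb E_{\mathbf i}\Big[\widehat{\phi_{\mathbf i}}(S)\prod_{j\in S}\kappa(i_0,j,i_j)\Big].$$

Split the inner average according to the set $T\subseteq S$ of positions whose address is exposed. The addresses in $T$ are all exposed with probability at most $\prod_{j\in T}s_0/M_j$. Once they are fixed, distinct tuples of unexposed addresses in $S\setminus T$ give orthonormal monomials in the remaining key entries. Their coefficients are at most $\prod_{j\in S\setminus T}M_j^{-1}$ in magnitude, so their sum has $L^2$ norm at most $\prod_{j\in S\setminus T}M_j^{-1/2}$.

Sum over $T$ and use $M_j\ge s_0^2$. The expected absolute change is at most

$$\sum_S|\widehat\Delta(S)|\prod_{j\in S}\frac2{\sqrt{M_j}}.$$

Each $g_L$ is Boolean, so its Fourier coefficients have absolute sum at most $2^{m/2}$. For $|L|\le s_0$ we use item 2 of Lemma 1, and for larger $L$ we use the table size $2^m$. The last display is then at most

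$$J^{s_0}2^{m/2}\Big(\frac2{\sqrt M}\Big)^{m/9}+2^{m/2}\sum_{j>s_0}\big(2J\,2^{-m/2}\big)^j\le2\cdot2^{-(\Lambda+1)m}.$$

Here we used $J^{s_0}\le2^{m/2}$ and $2J\,2^{-m/2}\le2^{-m/3}$. The $t$ replacements together cost $O(t2^{-(\Lambda+1)m})$.

**Step 2: the shift hides these means.** Given class $k$, the pair $(\bar z,v)$ now has density $\Phi_k(\bar z\circ\theta,v)$, where $\Phi_k$ is $p_k$ times (11). For each fixed $v$, items 2 and 4 of Proposition 3 give

$$[\![\Phi_k(\cdot,v)-a_k]\!]\le2\cdot2^{-\Lambda m},\qquad\|\Phi_k(\cdot,v)\|_2,\ \|a_k\|_2\le1+O(1/m).$$

Replace the factors $\Phi_k$ by $a_k$ one at a time. Apply Lemma 2 with the key, classes, selectors, addresses and hidden strings fixed, and then average over them, taking the hidden strings uniform. The total expected absolute change is at most $2t\,2^{-\Lambda m}e^{O(\sqrt m)}$.

After this step the hidden strings are uniform, so the expression no longer depends on $\kappa$.

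**Step 3: averaging over classes.** Let $y_i=\theta\circ\zeta_{k_i}$, where $k_i$ is the class of instance $i$. The remaining weight is the class average of

$$\prod_{i=1}^t(1+\lambda\langle\bar z_i,y_i\rangle)=\sum_{T\subseteq[t]}\lambda^{|T|}\prod_{i\in T}\langle\bar z_i,y_i\rangle.$$

By item 1 of Proposition 3, each term with $|T|\le c_0m$ has the same average as in (10). For any fixed sign vectors $y_i$, the terms are orthogonal in $\bar z$. The sum of the others has squared $L^2$ norm

$$\sum_{j>c_0m}\binom tj(\lambda^2R)^j\le\sum_{j>c_0m}\Big(\frac{O(\sqrt m)}j\Big)^j=2^{-\Omega(m\log m)}.$$

This bound applies both to the class average and to (10). For large $m$, the errors of the three steps sum to at most $2^{-(\Lambda-1)m}$. □

### B.8 Proof of Theorem 2 and Corollary 1

*Proof.* Use the random problem of Appendix A.

**Small components.** Let $T=\lfloor(\ln N)^{3/2}\rfloor$. If $|\mathcal C|>T$, then the first $T$ steps of a search from the root discover at least $T$ vertices. Give each other vertex $T$ independent $\rho$-coins, one per step. It can be discovered only if it has the root's class and one of its coins succeeds. These events are independent across vertices, and their expected number is at most $Td_+$. Chernoff's bound gives

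$$\Pr(|\mathcal C|>T)\le(d_+e^{1-d_+})^T\le e^{-(1-d_+)^2T/2}=N^{-\omega(1)}.$$

**The oracle.** The graphs of $\mathcal C$ and $\mathcal C'$ have a law that does not depend on the secrets. Given these graphs, the instances follow a pattern with two groups. Define the reference value of a component query by averaging (10) over the graphs, using zero when either has more than $T$ vertices.

By Proposition 4, the true and reference values differ by at most $2^{-(\Lambda-1)m}+N^{-\omega(1)}$ in expectation. The oracle returns the reference value whenever that is a valid answer, and the true value otherwise.

Fix the algorithm's randomness and run it on reference answers. Its queries and its output $\hat y$ in this run do not depend on the secrets.

Call an output label *light* if $\hat y$ assigns it probability at most $K^{-1/2}$ on a uniform record. For a same-class pair, let $\phi_0$ indicate that both instances receive the same light label. The weight in (10) for such a pair averages to $1+\lambda^2\langle\bar z,\bar z'\rangle\le2$. Hence $\mathrm{ref}(\phi_0)\le2K^{-1/2}$.

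By Markov's inequality and a union bound, $\phi_0$ and all queries of this run are within $N^{-A}$ of their reference values, except with probability

$$(N^A+1)N^A\big(2^{-(\Lambda-1)m}+N^{-\omega(1)}\big)\le1/N.$$

The last step uses $N\le2^{6m}$ and $\Lambda=12A+9$. Outside the exceptional event, the actual output is $\hat y$ and $\mathbb E\phi_0\le3K^{-1/2}$.

**Accuracy.** Fix any matching of classes to output labels. Let $q_k$ be the accuracy on class $k$ if its matched label is light, and let $q_k=0$ otherwise. Then $K^{-1}\sum_kq_k^2\le\mathbb E\phi_0$. At most $\sqrt K$ labels are not light, so the accuracy is at most

$$K^{-1/2}+\frac1K\sum_kq_k\le K^{-1/2}+\sqrt{3K^{-1/2}}\le3K^{-1/4}.$$

Since $K\ge2^{c_0m}\ge N^{c_0/6}$, this bound and the loss (3) are both at most $N^{-c}$ for some $c>0$ depending only on $A$. This proves Theorem 2.

For Corollary 1, apply Proposition 4 directly to each query and repeat the last two steps. □
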